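\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\udim}{\overline{\dim}\,}
\newcommand{\ldim}{\underline{\dim}\,}

\title{Fractal invariant laws in the diffusion limit of stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lanconelli and Lauria proved a diffusion limit, in the sense of convergence in distribution, for stochastic gradient descent with Lipschitz gradients and a frozen noise level. We determine how singular the invariant law of the algorithm can remain in this limit. We construct $m$-strongly convex losses on $\R^d$, with $L$-Lipschitz gradients and identity noise covariance, whose invariant laws have Hausdorff dimension at most $d(m/L+\eps)$ along a sequence of learning rates tending to zero. The limiting diffusion has a positive invariant density. The constant $m/L$ is optimal for additive noise, and it is also the optimal constant for plain stochastic gradient descent with arbitrary nondegenerate noise. For $d=1$, continuous second derivatives force the dimension to tend to one, yet a generic $C^2$ objective gives a singular invariant law for every rational learning rate below $1/L$.
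\end{abstract}

\section{Introduction}

\emph{Stochastic gradient descent} (SGD) \cite{RM} minimizes an average $f=\frac1n\sum_{i=1}^nf_i$ of \emph{losses} $f_i:\R^d\to\R$ through the recursion
\begin{align}\label{sgd}
x_{k+1}=x_k-\eta\nabla f_{\gamma_{k+1}}(x_k).
\end{align}
Here $\eta$ is the \emph{learning rate} and the indices $\gamma_k$ are independent and uniform on $\{1,\dots,n\}$. A standard continuous time model for \eqref{sgd} \cite{LTE} is the stochastic differential equation (SDE)
\begin{align}\label{sde}
dX_t=-\nabla f(X_t)\,dt+(\bar\eta\,\Sigma(X_t))^{1/2}dB_t,
\end{align}
where $\Sigma(x)$ is the covariance matrix of $\nabla f_{\gamma_1}(x)$. Lanconelli and Lauria \cite{LL} obtain this equation as the limit of the scheme
\begin{align}\label{frozen}
x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{\eta\bar\eta}\,\big(\nabla f(x_k)-\nabla f_{\gamma_{k+1}}(x_k)\big),
\end{align}
which reduces to \eqref{sgd} when $\bar\eta=\eta$; see \cite{LMA} for a closely related scheme. They assume that the $\nabla f_i$ are Lipschitz and that the derivatives $\partial^2_{x_j}\Sigma$ are bounded. They conclude that, for fixed $\bar\eta$, the process $t\mapsto x_{\lfloor t/\eta\rfloor}$ converges in distribution to the solution of \eqref{sde} as $\eta\to0$.

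Can the mode of convergence be improved? After finitely many steps the law of the scheme is finitely supported, so the place to ask about total variation, densities or dimension is the invariant law. Weak limits of invariant laws are classical \cite{Pflug}, see also \cite{ZMM}, and convergence in total variation holds in a regression model with Gaussian errors \cite{LW}. For finitely many losses the invariant law is that of an iterated function system. The authors of \cite{Camuto} bound the generalization error by its Hausdorff dimension, and bound the dimension by the ratio of $\log n$ to a contraction rate. That ratio is of order $1/\eta$ and gives no information for small learning rates.

The known results for quadratic losses suggest that fractality disappears as $\eta\to0$. For the two losses $(x\pm1)^2/2$ the invariant law is a Bernoulli convolution with parameter $1-\eta$. It is absolutely continuous for almost every $\eta<1/2$ \cite{Sol}, and for $\eta=1/j$ with $j$ a large integer \cite{Varju}. Its dimension exceeds $0.98$ for every $\eta<1/2$ \cite{FF}. In the classical singular examples \cite{Erdos}, \cite{Garsia}, $1/(1-\eta)$ is a Pisot number, which forces $\eta>0.24$. We know of no earlier example of fixed strongly convex losses with nondegenerate noise whose invariant law is singular for arbitrarily small learning rates.

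In this note we give such examples within the hypotheses of \cite{LL}. We show that the dimension can stay far below $d$, and that its least limiting value is $d$ divided by the condition number.

\section{Heuristic description of the example and statement of the main results}

Fix $0<m<L$ and let $\mathcal F_d$ be the class of $m$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. Throughout, $f_i\in\mathcal F_d$, $0<\eta<1/L$, and $\Sigma(x_*)$ is invertible at the minimizer $x_*$ of $f$. We consider \eqref{frozen} in two regimes:
\begin{itemize}
\item[(F)] \emph{frozen additive noise}: $\bar\eta>0$ is fixed and the functions $f_i-f$ are linear;
\item[(S)] \emph{plain SGD}: $\bar\eta=\eta$, with no further restriction on the losses.
\end{itemize}
In both regimes $x_{k+1}=\Phi_{\gamma_{k+1}}(x_k)$, where $\Phi_i(x)$ equals $x-\eta\nabla f_i(x)$ plus a constant, so that
\begin{align}\label{bilip}
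(1-L\eta)|x-y|\le|\Phi_i(x)-\Phi_i(y)|\le(1-m\eta)|x-y|.
\end{align}
Hence there is a unique invariant law $\mu_\eta$, and it has compact support. For a probability measure $\mu$ we write
\[
\udim\mu=\inf\{\dim_HA:\mu(A)=1\},\qquad \ldim\mu=\inf\{\dim_HA:\mu(A)>0\}.
\]

Our examples consist of the $n=2^d$ losses
\begin{align}\label{losses}
f_\xi(x)=f(x)-\langle\xi,x\rangle,\qquad \xi\in\{-1,1\}^d,
\end{align}
with $f\in\mathcal F_d$. Then $\Sigma\equiv I$, both hypotheses of \cite{LL} hold, and the scheme reads
\[
x_{k+1}=x_k-\eta\nabla f(x_k)+\sqrt{\eta\bar\eta}\,\xi_{k+1}.
\]
From \eqref{bilip} we get $\int|x-x_*|^2d\mu_\eta\le d\bar\eta/m$. Moreover, the scheme and the SDE both forget their initial condition at rate $e^{-mt}$. In regime (F), the theorem of \cite{LL} therefore gives
\begin{align}\label{weak}
\mu_\eta\to\pi\quad\text{weakly},\qquad \pi(dx)\propto e^{-2f(x)/\bar\eta}dx.
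\end{align}

Here is the idea of the construction for $d=1$. The dimension of $\mu_\eta$ should be $h/\chi$, where $h$ is the information that an iterate carries about the last sampled index, and $\chi\approx\eta\int f''d\mu_\eta$ is the contraction rate. The diffusion predicts the value $\eta\int f''d\pi$ for both. However, $f''$ is merely bounded and measurable, so \eqref{weak} does not control $\int f''d\mu_\eta$. We exploit this in three steps:
\begin{itemize}
\item We build a \emph{clock}: a function of the position which almost always advances by a prescribed amount, whichever loss is sampled.
\item The clock selects a microscopic lattice that is invariant under the noise. We make the curvature nearly $L$ around the lattice points and slightly lower than before between them. The iterates are attracted to the lattice, and $\chi$ rises to nearly $L\eta$.
\item Whenever the clock is reset, we round the lattice onto a fixed grid. Different histories then lead to exactly the same microscopic position, and $h$ stays near $m\eta$.
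\end{itemize}

In the next statement $f''$ denotes the upper derivative of $f'$, which is defined everywhere.

\begin{theorem}\label{main}
Let $d\ge1$ and $\eps>0$, and fix either regime. There exist $f\in\mathcal F_d$ and learning rates $\eta_k\downarrow0$ such that, for the losses \eqref{losses},
\begin{align}\label{upper}
\udim\mu_{\eta_k}\le d\Big(\frac mL+\eps\Big)\qquad\text{for all }k.
\end{align}
For $d=1$ in regime (F) we may also require that
\begin{align}\label{curv}
\int f''d\pi\le m+\eps,\qquad\liminf_{k\to\infty}\int f''d\mu_{\eta_k}\ge L-\eps.
\end{align}
\end{theorem}

The constant in \eqref{upper} cannot be lowered.

\begin{theorem}\label{lower}
For any losses allowed in regime (F) or in regime (S),
\[
\liminf_{\eta\to0}\ldim\mu_\eta\ge d\,\frac mL.
\]
If $d=1$ and the losses are of class $C^2$, then $\ldim\mu_\eta\to1$.
\end{theorem}

Continuous second derivatives do not restore absolute continuity. Let $\mathcal X$ be the set of $f\in\mathcal F_1\cap C^2$ with $f(0)=f'(0)=0$, endowed with the complete metric $\|f''-g''\|_\infty$.

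\begin{theorem}\label{generic}
Fix either regime and use the losses \eqref{losses}. For every $f$ in a dense $G_\delta$ subset of $\mathcal X$, the learning rates for which $\mu_\eta$ is singular form a $G_\delta$ subset of $(0,1/L)$ containing all the rationals in that interval.
\end{theorem}

\begin{remark}
In these examples the total variation distance from $\mu_\eta$ to any absolutely continuous law equals one, and no rescaling changes this. Thus \eqref{weak} cannot be upgraded to total variation, even for two strongly convex $C^2$ losses with constant covariance. By \eqref{curv}, the diffusion can also mispredict the mean curvature at the iterates by almost the whole condition number. Our sets of learning rates may be Lebesgue null: we make no claim about almost every $\eta$, or about losses smoother than $C^2$.
\end{remark}

\begin{remark}
Several ingredients have precedents. Lemma \ref{dimlemma} is one half of the dimension formula of Ledrappier \cite{Led} and Feng and Hu \cite{FH}; we repeat the argument because our maps are only Lipschitz. For stochastic flows, the relation between information and contraction is due to Baxendale \cite{Bax}. The clock is a Rokhlin tower in the spirit of \cite{OW}, built with the sliding minimum device of \cite{SWA}. Avila and Bochi \cite{AB} compressed mass along Rokhlin towers to show that a generic $C^1$ map has no absolutely continuous invariant probability; see also \cite{Quas}. Here one tower has to serve two overlapping maps at once, and the rounding step is what yields a bound on the dimension.
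\end{remark}

\section{Proof of Theorem \ref{lower}}

We begin with the lower bound, since the construction uses it.

\subsection{A general bound on the dimension}

Let $\Phi_1,\dots,\Phi_n:\R^d\to\R^d$ satisfy $a_0|x-y|\le|\Phi_i(x)-\Phi_i(y)|\le a_1|x-y|$, with $0<a_0\le a_1<1$. The recursion $x_k=\Phi_{\gamma_k}(x_{k-1})$ has a unique bounded solution indexed by $k\in\Z$. Each $x_k$ is a function of $\gamma_k,\gamma_{k-1},\dots$, so the sequence $(x_k,\gamma_k)$ is stationary and ergodic. Let $\mu$ be the law of $x_0$, put $p_i(x)=\PP(\gamma_0=i\mid x_0=x)$, and define
\[
h=\E\log\big(np_{\gamma_0}(x_0)\big),\qquad
\chi=-\E\log\liminf_{y\to x_0}\frac{|\Phi_{\gamma_1}(y)-\Phi_{\gamma_1}(x_0)|}{|y-x_0|}.
\]

\begin{lemma}\label{dimlemma}
We have $\ldim\mu\ge h/\chi$.
\end{lemma}

\begin{proof}
Let $\mu^i=\frac1n\mu\circ\Phi_i^{-1}$, so that $\mu=\sum_i\mu^i$ and $p_i=d\mu^i/d\mu$. For $0<\rho\le1$ set
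\[
g_k=\inf_{r\le\rho}\log\frac{n\mu^{\gamma_k}(B(x_k,r))}{\mu(B(x_k,r))},\qquad
\ell_k=\inf_{0<|y-x_{k-1}|\le\rho/a_0}\frac{|\Phi_{\gamma_k}(y)-x_k|}{|y-x_{k-1}|}.
\]
By the Besicovitch covering theorem, the set of $x$ such that $\mu^i(B(x,r))<u\,\mu(B(x,r))$ for some $r\le1$ has $\mu^i$-measure at most $C_du$. Hence $g_0$ is integrable. Differentiation of measures and monotone convergence give $\E g_0\to h$ and $-\E\log\ell_0\to\chi$ as $\rho\to0$.

For $r\le\rho$ we have $\Phi_{\gamma_k}^{-1}B(x_k,r)\subset B(x_{k-1},r/\ell_k)$, and therefore
\[
\mu(B(x_k,r))\le e^{-g_k}\mu(B(x_{k-1},r/\ell_k)).
\]
With $r_k=\rho\,\ell_0\ell_{-1}\cdots\ell_{-k}$, iteration gives $\mu(B(x_0,r_k))\le e^{-(g_0+\dots+g_{-k})}$. Since $r_{k+1}\ge a_0r_k$, the ergodic theorem yields
\[
\liminf_{r\to0}\frac{\log\mu(B(x_0,r))}{\log r}\ge\frac{\E g_0}{-\E\log\ell_0}\qquad\text{a.s.}
\]
Let $\rho\to0$ and apply the mass distribution principle.
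\end{proof}

We also need the following theorem of Bogachev and R\"ockner \cite{BR}; see also \cite[Section 3.1]{BKRS}.

\begin{theorem}\label{BRthm}
Let $\varpi$ be a probability measure on $\R^d$ and $B\in L^2(\varpi;\R^d)$. Suppose that $\int(\Delta\varphi+\langle B,\nabla\varphi\rangle)d\varpi=0$ for all $\varphi\in C_c^\infty$. Then $\varpi$ has a density $\varrho\in W^{1,1}(\R^d)$, and $\nabla\varrho/\varrho$ is the orthogonal projection of $B$ onto the closure of $\{\nabla\varphi:\varphi\in C^\infty_c\}$ in $L^2(\varpi;\R^d)$.
\end{theorem}

\subsection{The information in the diffusion limit}

Write $h_\eta,\chi_\eta$ for the quantities associated with \eqref{frozen}. In both regimes, the stationary sequence $u_k=(x_k-x_*)/\sqrt{\bar\eta}$ satisfies
\[
u_1=u_0-\eta\,b_{\gamma_1}(u_0)+\sqrt\eta\,\zeta_{\gamma_1},
\]
where $\zeta_i=-\nabla f_i(x_*)$ and $b_i(u)=(\nabla f_i(x_*+\sqrt{\bar\eta}\,u)-\nabla f_i(x_*))/\sqrt{\bar\eta}$. Each $b_i$ is the gradient of an element of $\mathcal F_d$ and vanishes at $0$. The vector $\zeta_{\gamma_1}$ is centred, with covariance $\Sigma(x_*)$. Expanding the square gives
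\[
\E|u_0|^2\le(1-m\eta)\E|u_0|^2+C\eta^{3/2}\E|u_0|+C\eta,
\]
so $\E|u_0|^2$ is bounded uniformly in $\eta$.

Any sequence of learning rates tending to zero thus has a subsequence along which the law of $u_0$ converges to some $\varpi$ with finite second moment, and $\frac1n\sum_ib_i$ converges locally uniformly to a Lipschitz field $b$ with $\operatorname{div}b\ge dm$ a.e. We claim that along this subsequence
\begin{align}\label{info}
\liminf h_\eta/\eta\ge\int\operatorname{div}b\,d\varpi\ge dm.
\end{align}
A linear change of variables preserves $h_\eta$ and the divergence, so in proving \eqref{info} we may assume $\Sigma(x_*)=I$.

For $\varphi\in C_c^\infty$, Taylor's formula in $\E\varphi(u_1)=\E\varphi(u_0)$ gives $\int(\Delta\varphi-2\langle b,\nabla\varphi\rangle)d\varpi=0$. By Theorem \ref{BRthm}, the field $V_*=-\nabla\varrho/\varrho$ is an orthogonal projection of $2b$. Integrating by parts,
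\[
\tfrac12\int|V_*|^2d\varpi=\int\langle b,V_*\rangle d\varpi=\int\operatorname{div}b\,d\varpi.
\]
For a probability vector $(p_i)$ and real numbers $c_i$, Jensen's inequality gives $\sum_ip_i\log(np_i)\ge\sum_ip_ic_i-\log\frac1n\sum_ie^{c_i}$. Apply this to the conditional law of $\gamma_1$ given $u_1$, with $c_i=\sqrt\eta\langle\zeta_i,V(u_1)\rangle$ and $V\in C_c^\infty(\R^d;\R^d)$. Since $V(u_1)=V(u_0)+\sqrt\eta\,DV(u_0)\zeta_{\gamma_1}+O(\eta(1+|u_0|))$, we obtain
\[
h_\eta\ge\eta\,\E\big[\operatorname{div}V(u_0)-\tfrac12|V(u_0)|^2\big]-O(\eta^{3/2}).
\]
Hence $\liminf h_\eta/\eta\ge\int(\langle V,V_*\rangle-\frac12|V|^2)d\varpi$. Letting $V\to V_*$ in $L^2(\varpi)$ proves \eqref{info}.

By \eqref{bilip}, $\chi_\eta\le-\log(1-L\eta)$, so Lemma \ref{dimlemma} gives the first assertion of Theorem \ref{lower}. If $d=1$ and the losses are $C^2$, then $\frac1n\sum_ib_i'\to b'$ locally uniformly, and $b'$ is bounded and continuous. In that case $\chi_\eta/\eta\to\int b'd\varpi$, and the second assertion follows as well. \qed

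\section{Proof of Theorems \ref{main} and \ref{generic}}

Both theorems follow from one perturbation result in dimension one.

\subsection{A general perturbation result}

For the losses \eqref{losses}, put $s=\sqrt{\eta\bar\eta}$ and $y=x/s$. The scheme becomes
\begin{align}\label{chain}
y_{k+1}=G(y_k)+\xi_{k+1},\qquad G(y)=y-\eta f'(sy)/s,
\end{align}
with independent uniform signs $\xi_k$. For any increasing bi-Lipschitz contraction $G$, let $\mu_G$ be the invariant law of this recursion.

The law $\mu_G$ has no atoms. Otherwise its atoms of maximal mass would form a finite set preserved by both expanding maps $(G\pm1)^{-1}$. That set would be a common fixed point of $G+1$ and $G-1$, which is impossible.

If $G$ is $a$-Lipschitz, the stationary solutions for $G$ and $H$ driven by the same signs satisfy
\begin{align}\label{cont}
|y_k^H-y_k^G|\le\frac1{1-a}\sup_{\operatorname{supp}\mu_H}|H-G|.
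\end{align}
In particular, if $H\to G$ uniformly, then $\mu_H\to\mu_G$ weakly and $\mu_H(W)\to\mu_G(W)$ for every finite union of intervals $W$.

Given $\delta>0$, let $\mathcal O_j$ be the set of probability measures which, for some $r<1/j$, give mass greater than $1-1/j$ to a union of at most $r^{-\delta-1/j}$ open intervals of length $r$. These sets are weakly open and decrease with $j$. We call $\mu$ \emph{$\delta$-thin} if it belongs to all of them. This property is invariant under dilations, and it implies
\begin{align}\label{thin}
\udim\mu^{\otimes d}\le d\delta.
\end{align}
Indeed, let $E_i$ be a union of intervals witnessing $\mu\in\mathcal O_{2^i}$. By the Borel--Cantelli lemma, $\mu^{\otimes d}$ is carried by the union over $i_0$ of the sets $\bigcap_{i\ge i_0}E_i^d$. Each of these has lower box dimension at most $d\delta$.

Let $\mathcal P$ be the set of continuous piecewise affine maps $\R\to\R$ with finitely many pieces and slopes in $(0,1)$, whose breakpoints, slopes and intercepts are rational. For $G\in\mathcal P$, the exponent in Lemma \ref{dimlemma} is $\chi(G)=-\int\log G'\,d\mu_G$. We say that $G\in\mathcal P$ is \emph{$\delta$-stable with margin $\eps_*>0$} if $\mu_H$ is $\delta$-thin for every $H\in\mathcal P$ such that
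\[
\|H-G\|_\infty<\eps_*\qquad\text{and}\qquad\mu_H\{H\ne G\}<\eps_*.
\]
In particular, $\mu_G$ is then $\delta$-thin.

\begin{proposition}\label{prop}
Let $G\in\mathcal P$, and let $\alpha,\beta$ be functions that are constant on each piece of $G$, with $0<\beta<G'<\alpha<1$. Put $\chi_\beta=-\int\log\beta\,d\mu_G$ and let $\delta>\chi(G)/\chi_\beta$. There is $\eps_0>0$ with the following property. For every finite union $U$ of intervals with rational endpoints such that $\mu_G(U)<\eps_0$, and every $\eps'>0$, there is a $\delta$-stable $\tilde G\in\mathcal P$ with
\[
\beta<\tilde G'<\alpha\ \text{ a.e.},\qquad\tilde G=G\ \text{ on }U,\qquad\|\tilde G-G\|_\infty<\eps'.
\]
\end{proposition}

The clock is provided by the next lemma.

\begin{lemma}\label{clock}
Let $\lambda\in(0,1)$ be rational. Let $(Y,\nu,c)$ be a random vector such that $Y$ is a.s.\ irrational and $(\nu,c)$ takes finitely many values in $\mathbb N\times\mathbb Q$. For every $\eps_0>0$ there is a step function $\tau:\R\to\Z$, with a locally finite set of rational breakpoints, such that
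\[
\PP\big(\tau(\lambda^\nu Y+c)\ne\tau(Y)+\nu\big)<\eps_0.
\]
\end{lemma}

\begin{proof}
Let $\bar\nu$ be the largest value of $\nu$ and take an integer $A>\bar\nu$ with $2\bar\nu/A<\eps_0/2$. Choose a positive integer $t_0$ with $t_0\lambda^{-j}c\in\Z$ for $0\le j<A$ and all values of $c$. Divide $\R/\Z$, starting from $0$, into equal half-open arcs, and give them independent labels uniform on $[0,1]$. Let $\Lambda(u)$ be the label of the arc containing $u$. Define $\tau(y)$ as the first minimizer of $j\mapsto\Lambda(t_0\lambda^{-j}y)$ over $0\le j<A$.

By the choice of $t_0$, the number $\tau(\lambda^\nu Y+c)-\nu$ is the first minimizer of $j\mapsto\Lambda(t_0\lambda^{-j}Y)$ over $-\nu\le j<A-\nu$. Since $Y$ is irrational, the points $t_0\lambda^{-j}Y$, $-\bar\nu\le j<A$, are distinct modulo one. If the arcs are short enough, these points lie in different arcs with probability greater than $1-\eps_0/2$, and then their labels are independent. The two minimizers agree when the minimum over $[-\nu,A)$ is attained in $[0,A-\nu)$, which has conditional probability at least $1-2\bar\nu/A$. By Fubini's theorem, some choice of labels works.
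\end{proof}

\subsection{Proof of Proposition \ref{prop}}

Fix $\eps\in(0,1/10)$. Constants in $O(\eps)$ will depend only on $G$ and $\beta$. Step functions are taken right continuous, and the intervals forming $U$ are taken closed on the left and open on the right.

\begin{itemize}
\item \emph{Choice of the constants.} Put $a=\max\alpha$. Choose a rational $\lambda=p/q\in(e^{-\eps},1)$ with $\beta<\lambda^4G'$ and $G'<\lambda^4\alpha$. Define the integer valued step function $N$ by
\[
\lambda^{N+2}\le\beta<\lambda^{N+1},
\]
and put $\bar N=\max N$ and $C_1=3\lambda^{-\bar N}/(1-a)$.

Let $\phi$ be the odd homeomorphism of $\R$ with $\phi(v+1)=\phi(v)+1$ that equals $\lambda v$ on $[0,w]$, is affine on $[w,1/2]$, and fixes $1/2$. Take $w$ rational and so small that the iterates $\phi^M$, $M\le\bar N$, have slopes in $[\lambda^M,\lambda^{-1}]$. All iterates fix the integers and satisfy $|\phi^M(v)-v|\le1/2$. There is an integer $M_0$ such that
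\begin{align}\label{attract}
\operatorname{dist}(v,\Z+\tfrac12)\ge\eps,\ M\ge M_0\quad\Longrightarrow\quad\operatorname{dist}(\phi^M(v),\Z)<w.
\end{align}

For an integer $J$, set $K=\lceil\lambda^{-J}/(1-\lambda)\rceil$ and $Q_0=\bar NJ(2K+1)$. Fix $J$ so large that
\begin{align}\label{J}
\frac{\log(3Q_0)}{J\log(1/\lambda)}\le1+\eps,\quad(M_0+1)\bar N\le\eps J,\quad\lambda^J(C_1+2)\le\eps.
\end{align}
The \emph{rounding map} $\psi$ is the linear interpolation of $j\mapsto\lfloor K\lambda^Jj\rfloor/K$, $j\in\Z$. Its slopes take at most two values. They are within $1/K$ of $\lambda^J$, and hence lie in $[\lambda^{J+1},\lambda^{J-1}]$. Moreover, $|\psi(v)-\lambda^Jv|\le\lambda^J$ and $\psi(v+q^J)=\psi(v)+p^J$. Since $\psi(\Z)\subset K^{-1}\Z$,
\begin{align}\label{few}
\text{for each $v$, the set $\psi(v+\Z)$ has at most $2K$ elements modulo one.}
\end{align}

Let $\mathcal G$ be the finite family of the maps $\lambda^i\phi^M$, $\lambda^i\psi\circ\phi^M$ and $v\mapsto\lambda^i\sigma v$, where $|i|<J$, $1\le M\le\bar N$, and $\sigma$ is a slope of $G$. By rationality there is a positive integer $D$ with $g(v+D)-g(v)\in\Z$ for all $g\in\mathcal G$ and all $v$. Thus, with $Q_1=D|\mathcal G|$,
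\begin{align}\label{many}
\text{$\textstyle\bigcup_{g\in\mathcal G}g(v+\Z)$ has at most $Q_1$ elements modulo one.}
\end{align}
Finally set $\eps_0=\eps/(J+\log(9Q_0Q_1))$. None of these constants depends on $U$ or on the clock.

\item \emph{The reference chain and its clock.} Let $U$ and $\eps'$ be given. Add to $U$ the complement of $[-R,R)$, where $R$ is an integer so large that this does not change $\mu_G(U)$.

Cut $U^c$ into short rational intervals, each inside a piece of $G$. On each of them, keep the values of $G$ at the endpoints and join them by at most two affine pieces, whose slopes are the consecutive powers of $\lambda$ surrounding $G'$. This gives $G_1\in\mathcal P$, equal to $G$ on $U$, with
\[
G_1(y)=\lambda^{\nu(y)}y+c(y),\qquad\lambda G'\le\lambda^\nu\le G'/\lambda\qquad\text{on }U^c.
\]
Our choice of $\lambda$ implies $1\le\nu<N$ and $G_1'<\alpha$. By \eqref{cont}, for short enough intervals we have $\|G_1-G\|_\infty<\eps'/2$, $\mu_{G_1}(U)<\eps_0$, and
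\begin{align}\label{base}
-\int\log G'\,d\mu_{G_1}<\chi(G)+\eps,\qquad-\int\log\beta\,d\mu_{G_1}>\chi_\beta-\eps.
\end{align}

Let $(\bar y_k)$ be the stationary solution for $G_1$. Apply Lemma \ref{clock} to $(\bar y_0,\nu(\bar y_0),c(\bar y_0)+\xi_1)$, with the last two entries replaced by $(1,0)$ when $\bar y_0\in U$. Reduce the resulting function modulo $J$ to obtain $\tau:\R\to\{0,\dots,J-1\}$. Let $S$ consist of the breakpoints of $\tau$, $G$, $G_1$, $N$, $\beta$ and the endpoints of $U$. Choose $\rho>0$ with $\PP(\operatorname{dist}(\bar y_0,S)\le\rho)<\eps_0$.

Call step $k$, from time $k$ to time $k+1$, \emph{regular} if $\bar y_k\notin U$, both $\bar y_k$ and $\bar y_{k+1}$ are at distance greater than $\rho$ from $S$, and
\[
\tau(\bar y_{k+1})\equiv\tau(\bar y_k)+\nu(\bar y_k)\pmod J.
\]
A step is irregular with probability less than $4\eps_0$. A regular step is a \emph{reset} if $\tau(\bar y_k)+\nu(\bar y_k)\ge J$. Any $J$ consecutive regular steps contain a reset, and immediately after a reset $\tau<\bar N$.

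Let $\theta$ be the probability that a given step is a reset. By stationarity,
\[
0=\E[\tau(\bar y_1)-\tau(\bar y_0)]\le\E[\nu(\bar y_0);\,\bar y_0\notin U]-J\theta+4J\eps_0.
\]
Together with \eqref{base}, this gives
\begin{align}\label{theta}
\theta\le\frac1J\min\Big\{\bar N,\frac{\chi(G)+2\eps}{\log(1/\lambda)}\Big\}+4\eps_0.
\end{align}

\item \emph{Definition of $\tilde G$.} Choose a positive integer $t_1$ such that, for $0\le i<J$, the number $t_1\lambda^{-i}$ is an integer, its product with each intercept of $G_1$ is an integer, and its product with each point of $S\cap[-R,R]$ lies in $q^J\Z$. For a multiple $t$ of $t_1$, introduce the microscopic coordinate
\[
v(y)=t\lambda^{-\tau(y)}y.
\]
Set $\tilde G=G$ on $U$. On $U^c$, with $\tau,\nu,N,c$ evaluated at $y$, set
\begin{align}\label{def}
\tilde G(y)=\begin{cases}
c+t^{-1}\lambda^{\tau+\nu}\,\phi^{N-\nu}(v(y)),&\tau+\nu<J,\\
c+t^{-1}\lambda^{\tau+\nu-J}\,\psi\big(\phi^{N-\nu}(v(y))\big),&\tau+\nu\ge J.
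\end{cases}
\end{align}
On each component of $U^c\setminus S$, this formula agrees with $G_1$ at both endpoints, by the choice of $t_1$. So $\tilde G$ is continuous. Its slopes on $U^c$ lie between $\lambda^{N+1}>\beta$ and $\lambda^{\nu-2}<\alpha$. Hence $\tilde G\in\mathcal P$, and $\|\tilde G-G_1\|_\infty\le2/t$.

It remains to choose $t$. Let $\varsigma\le0$ be the last time such that step $\varsigma-1$ is a reset, with $\varsigma=0$ if there is none. The variable $\bar y_\varsigma$ is a.s.\ irrational and does not depend on $t$. By Weyl's theorem, $v(\bar y_\varsigma)$ is a.s.\ equidistributed modulo one as $t$ runs through the multiples of $t_1$. By dominated convergence, there are arbitrarily large such $t$ with
\begin{align}\label{weyl}
\PP\big(\operatorname{dist}(v(\bar y_\varsigma),\Z+\tfrac12)<2\eps\big)<5\eps.
\end{align}
Fix one with $2/t<\eps'/2$ and $3/((1-a)t)<\rho$. Only the stability of $\tilde G$ is left to prove.

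\item \emph{Choice of the margin.} Put $R_*=(|G_1(0)|+4)/(1-a)$ and $Q_2=J(2R_*t\lambda^{-J}+1)$. At most $Q_2$ points of $[-R_*,R_*]$ share a given value of $v$ modulo one. Set
\[
\eps_*=\min\{1/t,\ \eps_0,\ \eps/\log(6Q_2)\}.
\]
Let $H\in\mathcal P$ satisfy $\|H-\tilde G\|_\infty<\eps_*$ and $\mu_H(W)<\eps_*$, where $W=\{H\ne\tilde G\}$ is a finite union of intervals. Let $(y_k)$ be the stationary solution for $H$ and $(z_k)$ the solution with $z_0=0$, both driven by the same signs as $(\bar y_k)$. Since $\|H-G_1\|_\infty\le3/t$,
\begin{align}\label{close}
|y_k-\bar y_k|\le\frac3{(1-a)t}<\rho,\qquad|z_k|\le R_*.
\end{align}
Also $|z_k-y_k|\to0$ uniformly in the signs. So there is a deterministic $k_0$ with $|z_k-\bar y_k|<\rho$ for $k\ge k_0$.

Suppose that step $k$ is regular and $y_k\notin W$. The number $j_k=t\lambda^{-\tau(\bar y_{k+1})}(c(\bar y_k)+\xi_{k+1})$ is an integer. If the step is not a reset, \eqref{def} gives
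\begin{align}\label{step}
v(y_{k+1})=\phi^{N-\nu}(v(y_k))+j_k,\qquad v(\bar y_{k+1})=v(\bar y_k)+j_k.
\end{align}
If it is a reset, then
\begin{align}\label{reset}
v(y_{k+1})=\psi\big(\phi^{N-\nu}(v(y_k))\big)+j_k,\qquad v(\bar y_{k+1})=\lambda^Jv(\bar y_k)+j_k.
\end{align}
For $k\ge k_0$ the same holds with $z$ in place of $y$.

\item \emph{The contraction estimate.} Consider the event on which the following hold: all steps $k=-2J,\dots,0$ are regular and have $y_k\notin W$; none of the steps $-M_0,\dots,0$ is a reset; and $\operatorname{dist}(v(\bar y_\varsigma),\Z+\frac12)\ge2\eps$. By \eqref{J}, \eqref{theta} and \eqref{weyl}, its complement has probability at most
\[
5(2J+1)\eps_0+(M_0+1)\theta+5\eps\le25\eps.
\]
On this event, the last two resets before time $0$ are steps $\varsigma'-1<\varsigma-1$ lying in $[-2J,-1]$. Since $\tau(\bar y_{\varsigma'})<\bar N$, \eqref{close} gives $|v(y_{\varsigma'})-v(\bar y_{\varsigma'})|\le C_1$. The map $\phi$ commutes with integer translations, so by \eqref{step} and \eqref{reset} there are integers $M,j,j'$ with
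\[
v(y_\varsigma)=\psi\big(\phi^M(v(y_{\varsigma'}))+j\big)+j',\qquad v(\bar y_\varsigma)=\lambda^J\big(v(\bar y_{\varsigma'})+j\big)+j'.
\]
These two numbers differ by at most $\lambda^J(C_1+2)\le\eps$. Thus $v(y_\varsigma)$ is at distance at least $\eps$ from $\Z+\frac12$.

Between times $\varsigma$ and $0$ there are at least $M_0$ steps of the form \eqref{step}, each with $N-\nu\ge1$. Hence $\operatorname{dist}(v(y_0),\Z)<w$ by \eqref{attract}. Step $0$ is not a reset, so a.s.\ on our event
\[
H'(y_0)=\tilde G'(y_0)=\lambda^{N(\bar y_0)}\le\lambda^{-2}\beta(\bar y_0).
\]
Off the event we use $H'<1$. With \eqref{base} we obtain $\chi(H)\ge\chi_\beta-O(\eps)$.

Since $|z_k-y_k|\to0$ and $\mu_H$ has no atoms, the ergodic theorem shows that $z_k$ and $y_k$ lie in the same piece of $H$ outside a set of times of density zero. Consequently,
\begin{align}\label{contraction}
\limsup_{T\to\infty}\frac1T\log|z_T-y_T|\le-\chi(H)\le-\chi_\beta+O(\eps)\qquad\text{a.s.}
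\end{align}

\item \emph{The counting estimate.} Among the steps $0,\dots,T-1$, call step $k$ \emph{foreign} if $k<k_0$ or $z_k\in W$. Call it \emph{faulty} if it is irregular and not foreign. Group the remaining steps into \emph{runs}: maximal blocks of consecutive steps in which only the last one may be a reset. A run has at most $J$ steps.

We follow the residue of $v(z_k)$ modulo one. Given its value at the beginning of a run, of a faulty step or of a foreign step, its value at the end lies in a deterministic set of the following size.
\begin{itemize}
\item For a run, at most $Q_0$. By \eqref{step} and \eqref{reset}, the residue of $v$ becomes that of $\phi^M(v)$ or of an element of $\psi(\phi^M(v)+\Z)$, with $1\le M\le\bar NJ$. Now apply \eqref{few}.
\item For a faulty step, at most $Q_1$. The definition of $\tilde G$ and the choice of $t_1$ give $v(z_{k+1})\in g(v(z_k))+\Z$ for some $g\in\mathcal G$. Now apply \eqref{many}.
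\item For a foreign step, at most $2Q_2$. There are at most $Q_2$ possibilities for $z_k$ and two for the sign.
\end{itemize}
A.s., the limiting frequency of foreign steps is $\mu_H(W)<\eps_*$, that of irregular steps is less than $4\eps_0$, and that of resets is $\theta$. Every run but the last ends with a reset or is followed by a faulty or foreign step. So, with probability tending to one, there are at most $(\theta+5\eps_0)T$ runs, $4\eps_0T$ faulty steps and $\eps_*T$ foreign steps.

The order in which these three kinds occur is a word in three letters, and there are at most $2\cdot3^l$ words of length at most $l$. The final residue leaves at most $Q_2$ possibilities for $z_T$. Therefore, with probability tending to one, $z_T$ lies in a deterministic set of cardinality at most
\[
2Q_2\,(3Q_0)^{(\theta+5\eps_0)T}(3Q_1)^{4\eps_0T}(6Q_2)^{\eps_*T}\le2Q_2\,e^{(\chi(G)+O(\eps))T}.
\]
Here we used \eqref{J}, \eqref{theta} and the definitions of $\eps_0$ and $\eps_*$.
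\end{itemize}

The variable $y_T$ has law $\mu_H$. By \eqref{contraction} and the last bound, $\mu_H$ gives mass tending to one to a union of at most $e^{(\chi(G)+O(\eps))T}$ intervals of common length $e^{-(\chi_\beta-O(\eps))T}$. Since $\delta>\chi(G)/\chi_\beta$, the law $\mu_H$ is $\delta$-thin, provided $\eps$ was chosen small enough in terms of $G$, $\beta$ and $\delta$. \qed

\subsection{Proof of the main result}

We first take $d=1$. In regime (F) we may assume $\bar\eta=1$, by dividing $x$ by $\sqrt{\bar\eta}$ and $f$ by $\bar\eta$. We use only learning rates that are reciprocals of perfect squares, so $s$ is rational in both regimes. We describe $f$ by $g=f'$, write $G_{g,\eta}$ for the map in \eqref{chain}, and write $\mu_{g,\eta}$ for the invariant law in the variable $x$.

Choose $m<m_1<m_2<L$, with $m_1$ rational and $m_2$ so close to $m$ that
\[
\delta:=\frac{m_2}L<\min\Big\{\frac mL+\eps,\frac m{m_2}\Big\},\qquad m_2\le m+\eps,\qquad\frac m\delta\ge L-\eps.
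\]
Let $g_0(x)=m_1x$. We work in the complete metric space of Lipschitz functions $g$ with $g(0)=0$, $m\le g'\le L$ and $g-g_0$ bounded, under the uniform distance. Let $\mathcal R$ be the subset of piecewise affine functions with finitely many pieces and rational data, which have slopes in $(m,L)$ and equal $g_0$ near $0$. For $g\in\mathcal R$ we have $G_{g,\eta}\in\mathcal P$.

In regime (F), integration by parts gives $\int g'd\pi=2\int g^2d\pi$. This quantity is continuous in $g$ and equals $m_1$ at $g_0$. Let $B_0$ be a closed ball about $g_0$ on which it is less than $m_2$. In regime (S), let $B_0$ be any closed ball about $g_0$.

Let $g\in\mathcal R\cap B_0$. As $\eta\to0$, the ratio $\chi(G_{g,\eta})/\eta$ tends to $\int g'd\pi$ in regime (F), by \eqref{weak}. It tends to $m_1$ in regime (S), where $\mu_{g,\eta}$ concentrates at $0$. Both limits are less than $m_2$. By Lemma \ref{dimlemma} and \eqref{info}, for all sufficiently small $\eta$ we thus have
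\begin{align}\label{small}
\frac{\chi(G_{g,\eta})}{-\log(1-L\eta)}<\delta\qquad\text{and}\qquad\ldim\mu_{g,\eta}>\delta.
\end{align}

We construct inductively learning rates $\eta_j\downarrow0$, margins $\eps_j$, and nested closed balls $B_j$ of positive radius with centres $g_j\in\mathcal R$. For $j\ge1$ the radius of $B_j$ will be at most $2^{-j}$, and for $1\le k\le j$ the following will hold:
\begin{itemize}
\item[(i)] $G_{g_k,\eta_k}$ is $\delta$-stable with margin $\eps_k$;
\item[(ii)] $\mu_{g_j,\eta_k}\{g_j\ne g_k\}<\eps_k$;
\item[(iii)] every $g\in B_j$ satisfies $\|G_{g,\eta_k}-G_{g_k,\eta_k}\|_\infty<\eps_k$ and $\mu_{g,\eta_k}\in\mathcal O_j$.
\end{itemize}
Suppose this is done up to $j\ge0$. Choose $\eta_{j+1}<2^{-j}$, smaller than the previous rates, so that \eqref{small} holds for $g_j$. Proposition \ref{prop} then applies to $G_{g_j,\eta_{j+1}}$, with $\beta=1-L\eta_{j+1}$ and $\alpha=1-m\eta_{j+1}$, and provides a number $\eps_0$.

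By (i)--(iii), the laws $\mu_{g_j,\eta_k}$, $k\le j$, are $\delta$-thin. By \eqref{thin} and \eqref{small}, they are singular with respect to $\mu_{g_j,\eta_{j+1}}$. Approximating a separating Borel set and using (ii), we find a finite union $U$ of rational intervals, containing a neighbourhood of $0$, such that
\begin{align}\label{protect}
\mu_{g_j,\eta_{j+1}}(U)<\eps_0,\qquad\mu_{g_j,\eta_k}\big(U^c\cup\{g_j\ne g_k\}\big)<\eps_k\quad(k\le j).
\end{align}
Apply the proposition to the corresponding set in the variable $y$. It yields $g_{j+1}\in\mathcal R$, equal to $g_j$ on $U$ and as close to $g_j$ as we wish, for which (i) holds with $k=j+1$.

Take $g_{j+1}$ in the interior of $B_j$, and so close to $g_j$ that the second group of inequalities in \eqref{protect} remains true for the laws $\mu_{g_{j+1},\eta_k}$. This is possible because the sets involved are fixed finite unions of intervals. They contain $\{g_{j+1}\ne g_k\}$, so (ii) holds at stage $j+1$. By stability, all the laws $\mu_{g_{j+1},\eta_k}$, $k\le j+1$, are $\delta$-thin. Since $\mathcal O_{j+1}$ is open, a small enough ball $B_{j+1}\subset B_j$ about $g_{j+1}$ satisfies (iii). This completes the induction.

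Let $g$ be the common point of the balls $B_j$ and $f$ a primitive of $g$. By (iii), each $\mu_{g,\eta_k}$ lies in $\mathcal O_j$ for all $j\ge k$, so it is $\delta$-thin. In dimension $d$ we use the sum of $d$ copies of $f$, one in each coordinate. The invariant law is then $\mu_{g,\eta_k}^{\otimes d}$, and \eqref{thin} gives \eqref{upper}.

The first inequality in \eqref{curv} holds because $g\in B_0$. For the second, Lemma \ref{dimlemma} gives
\[
-\int\log(1-\eta_kf'')\,d\mu_{\eta_k}=\chi_{\eta_k}\ge h_{\eta_k}/\delta.
\]
Dividing by $\eta_k$ and using \eqref{info}, we get $\liminf_k\int f''d\mu_{\eta_k}\ge m/\delta\ge L-\eps$. \qed

\subsection{Proof of Theorem \ref{generic}}

Let $\mathcal S_j$ be the set of probability measures that give mass greater than $1-1/j$ to some open set of Lebesgue measure less than $1/j$. These sets are weakly open, and their intersection is the set of singular measures. By \eqref{cont}, the invariant law depends continuously on $(f,\eta)\in\mathcal X\times(0,1/L)$. So for each $f$ the singular learning rates form a $G_\delta$ set. By Baire's theorem, it suffices to show that for fixed $\eta$ and $j$ the open set $\{f\in\mathcal X:\mu_\eta\in\mathcal S_j\}$ is dense.

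Let $f\in\mathcal X$, and let $G_0$ be the associated map in \eqref{chain}. After a small change we may assume that $f''$ takes values in a compact subinterval of $(m,L)$. Put $R=1/(m\eta)$. Every $(1-m\eta)$-Lipschitz map fixing $0$ has its invariant law in $[-R,R]$.

For small $\eps>0$, choose $G\in\mathcal P$ that is linear near $0$, has no breakpoints outside $(-R-2,R+2)$, and satisfies $|G'-G_0'|<\eps$ on that interval. Apply Proposition \ref{prop} with $\beta=G'-\eps$, $\alpha=G'+\eps$, and $U$ a short interval about $0$. Since $\chi_\beta>\chi(G)$, we can take $\delta<1$. The resulting law $\mu_{\tilde G}$ is singular.

Convolving $\tilde G$ with a sufficiently narrow even kernel gives a smooth map $\hat G$ with $\hat G(0)=0$, $\mu_{\hat G}\in\mathcal S_j$, and $|\hat G'-G_0'|<3\eps$ on $[-R-1,R+1]$. On $R\le|y|\le R+1$, interpolate continuously between $\hat G'$ and $G_0'$ by convex combinations, and use $G_0'$ for $|y|\ge R+1$. This does not change the map on $[-R,R]$, and so does not change the invariant law. For small $\eps$ the new map corresponds to an element of $\mathcal X$ within distance $3\eps/\eta$ of $f$. \qed

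\end{document}
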